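# SHARP AUDIT FRONTIERS: UNIFORM ASYMPTOTICS, CLASSIFICATION AND EXACT COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive law revised from partial observations can be scored by its worst world gain under a trust budget and an audit budget. On a compact subanalytic set of updates, the best gain is known to lie within unspecified constant factors of a max–min of monomials. Under the same assumption we determine the gain up to a relative error that vanishes as a power of the trust budget, uniformly in the audit budget. We then characterize exactly which gain exponents occur. The answer changes when the logits form a semialgebraic set: the last phase of the frontier then depends on only one budget. The estimate behind this restriction lets a single Taylor polynomial replace the log partition function at every audit precision. For polynomial models with rational data, we obtain a singly exponential algorithm for all exponents, leading constants and crossover profiles, together with a validity radius. Exponential output size and a doubly exponentially small radius are both unavoidable. Deciding whether gain survives a zero audit, previously known to be NP hard, is complete for the existential theory of the reals.

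## 1 INTRODUCTION

A carrier forecasts that a parcel is equally likely to arrive early, arrive on time, be delayed at the depot or be delayed on the road. Its log contradicts the forecast, but records a delay without its cause. The carrier can change the forecast only through a fixed model. How much improvement can it guarantee if the change must be small and must assert almost nothing about the cause?

*Audit frontiers and finite budget rank decisions under partial observations* (Anonymous, 2026), cited below as [AF], formalizes this question. A trust budget $b$ limits the divergence of an update from the reference, and an audit budget $\beta$ limits what the update asserts beyond its observations. Let $G(b,\beta)$ be the best improvement in log score that holds in every compatible world. Theorem 3.1 of [AF], its main theorem, states that $G$ is locally zero or satisfies

$$cH(b,\beta)\le G(b,\beta)\le CH(b,\beta),\qquad H(b,\beta)=\max_i\min_{(u,v)\in V_i}b^u\beta^v, \tag{1}$$

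for small budgets and finitely many finite sets $V_i\subset\mathbb Q_{\ge0}^2$.

This comparison leaves an unspecified gap $C/c$. It does not say which envelopes occur, and it supplies neither the sets $V_i$ nor a range of budgets. We address these points as follows.

- **A sharp envelope** (Section 3). With no further assumption, the constants in (1) become $1\pm b^\epsilon$ once the corners of $H$ are replaced by finitely many functions of one variable (Theorem 3.1).
- **A classification** (Section 4). We list all gain exponents of subanalytic update sets, and the strictly smaller family arising from semialgebraic logits. Four states realize both lists (Theorem 4.1).
- **An effective frontier** (Section 5). For polynomial models, the sharp envelope and a validity radius are computable in singly exponential time (Theorem 5.1). The zero audit endpoint and the exponent threshold problem are $\exists\mathbb R$ complete (Theorem 5.3).

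Table 1: The general frontier in [AF] and here. The last two rows concern polynomial models.

| Question | [AF] | This paper |
|---|---|---|
| Accuracy, uniformly in $\beta$ | Constant factors | Factors $1\pm b^\epsilon$ |
| Possible exponents | Necessary conditions | Necessary and sufficient conditions |
| Exponents, constants and radius | Existence | Computed in singly exponential time |
| Gain at zero audit | NP hard | $\exists\mathbb R$ complete |

The tools are classical (Appendix A). Theorem 3.1 combines subanalytic preparation (Lion & Rolin, 1997) with monotonicity in both budgets. The closest general result on parametric suprema is, like (1), a comparison up to constants (Buggenhout et al., 2026). Sections 4 and 5 use the transcendence theorem of Ax (1971) and the bounds of Khovanskii (1991). Our contribution is the description of the frontier in Table 1.

## 2 THE TWO BUDGET PROBLEM

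We use the setting of [AF]. Let $\Omega$ have $m$ states, let $p_0>0$ be a reference law, and let $K$ be a column stochastic channel. The observed law $r$ has a nonempty fiber $\mathcal C_r=\{p\in\Delta(\Omega):Kp=r\}$. The gain, trust cost and audit of a positive law $q$ are

$$\Gamma(q)=\min_{p\in\mathcal C_r}\mathbb E_p\log\frac q{p_0},\qquad D(q)=\mathrm{KL}(q\|p_0),\qquad B(q)=\mathrm{KL}(q\|\pi_q),$$

where $\pi_q$ minimizes $D$ among laws with observation $Kq$. By Csiszár (1975), $D(q)=D(\pi_q)+B(q)$. Moreover, $\pi_q$ minimizes $\mathrm{KL}(q\|q')$ among laws with $\log(q'/p_0)\in\operatorname{range}K^\top$.

Write $\|h\|^2=\mathbb E_{p_0}h^2$, and let $h_\perp$ be the component of $h$ orthogonal to $\operatorname{range}K^\top$ in this norm. A *score* is a function with $\mathbb E_{p_0}h=0$. It represents the law proportional to $p_0e^h$.

**Assumption 2.1** (Tame updates, as in [AF]). The set $\mathcal M$ of available scores is compact and subanalytic, contains zero, and lies in a neighborhood where $D$ and $B$ are analytic.

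Put

$$G(b,\beta)=\max\{\Gamma(h):h\in\mathcal M,\ D(h)\le b,\ B(h)\le\beta\}.$$

In the *positive case*, $\Gamma$ takes positive values on $\mathcal M$ arbitrarily near zero, so $G>0$ at all positive budgets. Otherwise $G=0$ for small $b$. Gain *survives a zero audit* if $G(b,0)>0$ for all $b>0$.

"Definable" means globally subanalytic. Definable sets are closed under first order definitions and admit definable choice and curve selection. A definable function of one variable has a convergent Puiseux expansion at $0^+$ (van den Dries & Miller, 1996). In particular, $G$ is definable. We write $\sim$ for a ratio tending to one, and $\asymp,\gtrsim$ for bounds up to positive constants.

## 3 THE GAIN UP TO A VANISHING RELATIVE ERROR

Away from finitely many audit precisions, the gain is asymptotic to a monomial. At each remaining precision, one function of one variable joins the neighboring monomials.

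**Theorem 3.1** (A sharp envelope). *Under Assumption 2.1, in the positive case, there are rationals $1=\alpha_1<\dots<\alpha_k$, constants $\epsilon,b_0>0$, and monomials*

$$M_j=A_jb^{u_j}\beta^{v_j}\quad(0\le j\le k),\qquad A_j>0,\quad u_j,v_j\in\mathbb Q_{\ge0},\quad v_0=0,$$

*with the following properties. Set $\alpha_0=-\infty$ and $\alpha_{k+1}=\infty$.*

*(i) The pieces $\gamma(\alpha)=u_j+v_j\alpha$ on $(\alpha_j,\alpha_{j+1})$ join into a continuous function.*

*(ii) For $1\le j\le k$, the profile*

$$\Phi_j(\lambda)=\lim_{b\downarrow0}b^{-\gamma(\alpha_j)}G(b,\lambda b^{\alpha_j})$$

*is positive, continuous and definable on $(0,\infty)$. It is asymptotic to $A_j\lambda^{v_j}$ at zero and to $A_{j-1}\lambda^{v_{j-1}}$ at infinity.*

*(iii) Let $0<b<b_0$ and $\beta>0$, and let $\alpha_j$ be nearest to $\log\beta/\log b$ among $\alpha_1,\dots,\alpha_k$. Then*

$$(1-b^\epsilon)F_j\le G(b,\beta)\le(1+b^\epsilon)F_j,\qquad F_j=b^{\gamma(\alpha_j)}\Phi_j(\beta/b^{\alpha_j}). \tag{2}$$

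The proof reduces uniformity to statements along definable curves of budgets (Appendix B).

The theorem contains (1). Indeed, (ii) and (iii) give $G\asymp b^{\gamma(\log\beta/\log b)}$, and a continuous piecewise affine function is a minimum of maxima of its pieces (Ovchinnikov, 2002). It also gives

$$G(b,\lambda b^\alpha)\sim A_j\lambda^{v_j}b^{\gamma(\alpha)}\qquad\text{for every real }\alpha\in(\alpha_j,\alpha_{j+1}).$$

In [AF], a leading term is obtained for each fixed rational schedule (Theorem D.1), and a uniform one for a particular logit module (Theorem 5.1).

## 4 WHICH FRONTIERS OCCUR

Many models apply a softmax to logits that are polynomial in the parameters. To describe them, partition $\Omega$ into contexts $\Omega_c$ whose indicators lie in $\operatorname{range}K^\top$. The mass $r_c=p(\Omega_c)$ is then the same for all $p\in\mathcal C_r$, and we require $r_c>0$. The partition with one context always qualifies.

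A *logit* is a function $z$ with reference mean zero in each context. It defines

$$q_z(i)=p_0(i)e^{z_i-\psi_c(z)}\quad(i\in\Omega_c),\qquad \psi_c(z)=\log\mathbb E_{p_0}[e^z\mid\Omega_c].$$

Its gain is

$$\Gamma(z)=\ell(z)-\Psi(z),\qquad \ell(z)=\min_{p\in\mathcal C_r}\mathbb E_pz,\qquad \Psi=\sum_cr_c\psi_c. \tag{3}$$

An *algebraic model* is a compact semialgebraic set $X$ of logits containing zero. Restricting $X$ to a small ball gives a score set satisfying Assumption 2.1 and leaves the value at small budgets unchanged (Lemma C.1).

Call a continuous function $\gamma$ on $(0,\infty)$ *admissible* if it has finitely many affine pieces $u+v\alpha$ with $u,v\in\mathbb Q_{\ge0}$ and equals a constant at least $1/2$ on $(0,1]$. Write $u_*+v_*\alpha$ for its last piece.

**Theorem 4.1** (Classification of gain exponents). *Consider models in the positive case.*

*(i) The exponents arising under Assumption 2.1 are exactly the admissible functions.*

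*(ii) The exponents of algebraic models are exactly the admissible functions with $u_*v_*=0$.*

*Both lists are realized with one fixed reference, channel and target on four states. If no gain survives a zero audit in an algebraic model, there are $\alpha_*,b_1>0$ such that $G(b,\beta)=G(b_1,\beta)$ whenever $b\le b_1$ and $\beta\le b^{\alpha_*}$.*

For example, some subanalytic set has $G\asymp\min\{b^{1/2},(b\beta)^{1/4}\}$. No algebraic model has this frontier, whatever its number of states. Such a frontier would require a curve of zero audit updates that exactly break even, with no zero audit update doing better. The next proposition excludes this.

**Proposition 4.2** (The best gain on small spheres). *Let an algebraic model $X$ have a quantifier free description by real polynomials of degree at most $\delta\ge1$. For some integer $1\le N\le(2\delta)^{O(m^2)}$, one of the following holds.*

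*(+) For every small $t>0$, some $z\in X$ has $\|z\|=t$ and $\Gamma(z)\ge t^N$.*

*(−) Every $z\in X$ near zero has $\Gamma(z)\le-\|z\|^N$.*

Appendix D proves the proposition, and Appendix E proves the theorem.

## 5 COMPUTING THE FRONTIER

A *polynomial model* consists of rational $p_0,K,r$, a partition into contexts, and

$$X=\{Z(\vartheta):\vartheta\in[-1,1]^d,\ \varphi(\vartheta)\}.$$

Here $Z$ is a polynomial map into logits with $Z(0)=0$. The condition $\varphi$ is an and/or combination of weak polynomial inequalities and holds at zero. All coefficients are rational. The *size* $s$ is the total bit length, with degrees written in unary. With rational data, the tied network, the four phase example and the cubic score graphs of [AF] are polynomial models. The *height* of a reduced fraction $p/q$ is $\max\{|p|,|q|\}$.

**Theorem 5.1** (An effective envelope). *There are an absolute constant $c_0$ and an algorithm with running time $2^{s^{c_0}}$ that decides whether a polynomial model is in the positive case. If so, it outputs the $\alpha_j$, $M_j$ and $\Phi_j$ of Theorem 3.1. The rationals $\alpha_j,u_j,v_j$ have height at most $2^{s^{c_0}}$, the $A_j$ are algebraic, and the $\Phi_j$ are semialgebraic. Inequality (2) holds with*

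$$\epsilon=2^{-s^{c_0}},\qquad b_0=2^{-2^{s^{c_0}}}.$$

*For rational $0<b<b_0$ and $\beta>0$, one can also compute algebraic parameters of a feasible update with gain at least $(1-2b^\epsilon)G(b,\beta)$. This takes time $2^{s^{c_0}}$ times a polynomial in the bit length of the budgets.*

The main step replaces $\Psi$ in (3) by one Taylor polynomial for all $\beta$ (Appendix F). This is delicate because the optimal gain can be smaller than any fixed power of $b$. Proposition 4.2 shows that the optimal update is then correspondingly small.

The theorem also bounds the temporary plateaus found in [AF]: the slope of $\gamma$ cannot change beyond $\alpha=2^{s^{c_0}}$. Up to the value of $c_0$, the running time and the radius cannot be improved.

**Proposition 5.2** (Lower bounds). *For every $l\ge1$ there are two polynomial models on four states, of size $l^{O(1)}$, with the following properties. In the first, $\gamma$ has at least $2^l$ pieces. In the second, $G\sim\sqrt b/2$, but $G\le\sqrt b/4$ whenever $b\ge2^{-2^{l+1}}$.*

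Individual questions about the frontier have an exact complexity. Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. Put $\gamma=\infty$ outside the positive case.

**Theorem 5.3** (Exact complexity). *Each of the following questions about a polynomial model is $\exists\mathbb R$ complete.*

*(a) Is the model in the positive case?*

*(b) Does gain survive a zero audit?*

*(c) Given positive rationals $\alpha,a$ in binary, is $\gamma(\alpha)\le a$?*

Membership is the substantial half, since the questions concern the exact sign and order of a transcendental function (Appendix G). It places all three in PSPACE (Canny, 1988). None lies in NP unless $\mathrm{NP}=\exists\mathbb R$.

## 6 SCOPE AND OUTLOOK

Theorems 3.1 and 4.1(i) hold in the full generality of [AF]. The remaining results need semialgebraic logits, and the algorithms need rational data. They therefore do not cover general networks with transcendental hidden activations. We have not optimized $c_0$. The radius is a worst case bound and does not replace the much larger radius that [AF] proves for its tied network. We classify the exponents but leave open which systems of profiles occur.

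## A Related work

**The frontier.** The problem, the envelope (1), the exponent $\gamma$ and its connection with gain at zero audit are due to [AF]. Lemma C.1 makes its relative audit expansion quantitative. Our hardness proof borrows the homogenization in its 3SAT construction. Its Corollary 3.3 permits a last piece with $u_*,v_*>0$, and Theorem 4.1 determines when that is possible.

**Tame geometry.** Buggenhout et al. (2026) treat a much wider class of suprema, up to constant factors. Binyamini et al. (2026) and Carmon (2026) prove preparation theorems whose complexity is polynomial in the degree at fixed format. Those theorems bound geometric complexity, whereas Theorem 5.1 bounds a running time and a numerical radius as the dimension grows. Basu & Mohammad-Nezhad (2022) bound Łojasiewicz exponents and constants for semialgebraic functions, a class that excludes $\Gamma$.

Gabrielov (1995; 1998) bounds such exponents for Pfaffian functions. The count on a critical curve in Appendix D follows his method, and the bound in alternative (+) is of the kind he proves. The first step of Lemma D.1 is the classical isotropy of limiting conormals, which we reprove in the form needed.

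**Computing with exponentials.** The real exponential field is decidable given Schanuel's conjecture (Macintyre & Wilkie, 1996). A recent proof of that conjecture is mentioned in arXiv:2612.19070. Decidability alone gives no complexity bound, and we use neither result. Computing logarithms by the arithmetic–geometric mean goes back to Salamin and Brent (1976), and Newman (1985) gave a simplified form based on difference quotients. Allender et al. (2009) use small circuits of doubly exponential precision to eliminate real constants. The tent map formula in Appendix G is from Yarotsky (2017).

## B Proof of the sharp envelope

Let $g:(0,1)\times(0,\infty)\to(0,\infty)$ be definable and nondecreasing in each variable, with $g(b,\beta)=g(b,b)$ for $\beta\ge b$. Since $B\le D$, the value $G$ has these properties in the positive case.

A *schedule* is a positive definable germ $\beta(b)$ at $0^+$. It satisfies $\beta\sim\lambda b^\alpha$ for some $\lambda>0$ and a rational *order* $\alpha$. A rational list $1=\alpha_1<\dots<\alpha_k$ is *adapted* if there are monomials $M_j$, of the form in Theorem 3.1, such that $g\sim M_j$ along every schedule with order in $(\alpha_j,\alpha_{j+1})$. The $j$th *window* is the set of budgets for which $\alpha_j$ is nearest to $\log\beta/\log b$.

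**Lemma B.1** (From schedules to uniform estimates).

*(a) An adapted list exists.*

*(b) For every adapted list, parts (i) and (ii) of Theorem 3.1 hold for $g$. Along any schedule $\beta\sim\lambda b^{\alpha_j}$, one has $g\sim\Phi_j(\lambda)b^{\gamma(\alpha_j)}$.*

*(c) Suppose that $\tilde g$ is definable and $\tilde g\sim g$ along every schedule. Then*

$$e_j(b)=\sup_\beta\min\{1,|\tilde g/F_j-1|\}\longrightarrow0,$$

*where the supremum is over the $j$th window.*

*Proof.* **(a)** We use the preparation theorem (Lion & Rolin, 1997) as stated in Buggenhout et al. (2026, Theorem 2.10). It gives a finite cell decomposition such that, on each open cell,

$$g=a_0(b)\,y^v\,U\big(a_1(b),\dots,a_l(b),\ d_1(b)y^{1/p},\ d_2(b)y^{-1/p}\big),\qquad y=|\beta-\chi(b)|.$$

Here $v$ is rational, $p$ is a positive integer, and all functions of $b$ are definable. The arguments of $U$ are bounded, and $U$ is analytic and nonzero on the closure of their range.

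For small $b$, the cells are graphs and the bands between them. Let $S$ consist of $1$ and the orders of all nonzero boundary functions and centers $\chi$. Fix a component $I$ of $\mathbb R\setminus S$. All schedules with order in $I$ eventually lie in the same band. Either $\beta/\chi\to0$ for all of them, or $\chi/\beta\to0$ for all of them.

In the first case $y\sim|\chi|$, so the arguments of $U$ have limits independent of the schedule. In the second case $y\sim\beta$. Each of the last two arguments is then zero, or has an order that is a nonconstant affine function of $\alpha$. Boundedness makes this order nonnegative on the open interval $I$, hence positive there. Those two arguments therefore tend to zero.

In both cases $U$ tends to a fixed nonzero constant. Thus $g\sim Ab^u\beta^{v'}$ along all schedules with order in $I$, for fixed $A>0$ and rational $u,v'$. Comparing $(b,b^\alpha)$ with $(2b,b^\alpha)$ and with $(b,2b^\alpha)$ gives $u,v'\ge0$. On orders below one, $g=g(b,b)\sim A_0b^{u_0}$. Hence $S\cap[1,\infty)$ is adapted.

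**(b)** Put $\alpha=\alpha_j$ and $a=u_j+v_j\alpha$. The limit $\Phi(\lambda)=\lim_{b\downarrow0}b^{-a}g(b,\lambda b^\alpha)$ exists in $[0,\infty]$ and is definable in $\lambda$.

We claim that $\Phi(\lambda)\sim A_j\lambda^{v_j}$ at zero. Fix a rational $0<\sigma<\alpha_{j+1}-\alpha_j$. If the claim fails, then for some $\eta>0$ the set

$$\{(b,\lambda):b>0,\ \lambda\ge b^\sigma,\ |(g/M_j)(b,\lambda b^\alpha)-1|>\eta\}$$

accumulates at the origin. Curve selection gives a curve $\lambda(b)\to0$ in this set, necessarily of order in $(0,\sigma]$. The schedule $\lambda(b)b^\alpha$ contradicts adaptedness.

The same argument, with $1/\lambda$ in place of $\lambda$, applies to the limit formed with the exponent $a'=u_{j-1}+v_{j-1}\alpha$. That limit is asymptotic to $A_{j-1}\lambda^{v_{j-1}}$ at infinity.

For $\kappa>1$, monotonicity gives

$$g(b,\lambda b^\alpha)\le g(b,\kappa^\alpha\lambda b^\alpha)\le g(\kappa b,\lambda(\kappa b)^\alpha).$$

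Hence $\Phi(\lambda)\le\Phi(\kappa^\alpha\lambda)\le\kappa^a\Phi(\lambda)$. Since $\Phi$ is finite and positive near zero, it is finite, positive and continuous everywhere. For large $\lambda$, the limits formed with $a$ and $a'$ are both finite and positive, so $a=a'$. This proves (i) and (ii). A schedule $\beta\sim\lambda b^\alpha$ eventually lies between $(\lambda\pm\eta)b^\alpha$ for every $0<\eta<\lambda$. Monotonicity and continuity give the last assertion.

**(c)** A schedule in the $j$th window has order in $(\alpha_{j-1},\alpha_{j+1})$. If its order differs from $\alpha_j$, then $g$ and $F_j$ are asymptotic to the same neighboring monomial. If it equals $\alpha_j$, part (b) gives $g\sim F_j$. Thus $\tilde g/F_j\to1$ along every schedule in the window.

The definable function $e_j$ has a limit at zero. If that limit were positive, definable choice would give a schedule in the window on which $\tilde g/F_j$ stays away from one. $\square$

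*Proof of Theorem 3.1.* Take $\tilde g=g=G$. Each $e_j$ is a Puiseux germ tending to zero. One $\epsilon>0$ therefore gives $e_j(b)\le b^\epsilon<1$ for all $j$ and all small $b$. $\square$

## C Quadratic costs with explicit errors

**Lemma C.1.** *Let $p_{\min}=\min_ip_0(i)$. There is an absolute integer $C$ with the following property. Suppose that*

$$\min\{D(z),\tfrac12\|z\|^2\}\le b\le(p_{\min}/C)^2,$$

*and put $\theta=1+C\sqrt b/p_{\min}$. Then $\|z\|_\infty\le1/8$. Moreover, $D(z)$ and $B(z)$ lie within a factor $\theta$ of $\frac12\|z\|^2$ and $\frac12\|z_\perp\|^2$, respectively.*

*Proof.* Put $\rho=\sqrt b/p_{\min}$, which is small when $C$ is large. All implied constants in this proof are absolute. Call a law $q$ *close* if $\|\log(q/p_0)\|_\infty=O(\rho)$. By Pinsker's inequality, every law with trust cost $O(b)$ is close.

The logit $z$ is obtained by centering $\log(q_z/p_0)$ in each context, and $\|z\|_\infty\le\|z\|/\sqrt{p_{\min}}$. Under either hypothesis, then, $q_z$ is close and $\|z\|_\infty=O(\rho)$.

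For close laws $q,q'$, put $f=\log(q'/q)$. The laws $q_t\propto qe^{tf}$ are close for $0\le t\le1$. Taylor's formula for $t\mapsto\log\mathbb E_qe^{tf}$ gives

$$\mathrm{KL}(q\|q')=\int_0^1(1-t)\operatorname{Var}_{q_t}f\,dt=\tfrac12(1+O(\rho))\operatorname{Var}_{p_0}f. \tag{4}$$

The second equality uses $\operatorname{Var}_qf=\min_a\mathbb E_q(f-a)^2$.

Write $\log(q_z/p_0)=z-n$, where $n=\sum_c\psi_c\mathbf 1_{\Omega_c}$ is orthogonal to $z$ and lies in $\operatorname{range}K^\top$. Since $0\le\psi_c\le\mathbb E_{p_0}[z^2\mid\Omega_c]$, we have $\|n\|\le\|z\|_\infty\|z\|$. Equation (4) now gives the estimate for $D$. In particular, both $D$ and $\|z\|^2$ are $O(b)$.

The projection $\pi_{q_z}$ is close, and $\log(q_z/\pi_{q_z})$ differs from $z$ by an element of $\operatorname{range}K^\top$. Thus (4) gives the lower bound on $B$. For the upper bound, apply (4) to the close law $q'\propto q_ze^{-z_\perp}$, for which $\log(q'/p_0)\in\operatorname{range}K^\top$. $\square$

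## D The gain on semialgebraic logits

Choose a base state in each context. Let $x\in\mathbb R^n$ list the differences between the other logits and their base logits, and set $x_i=0$ at base states. This is a linear change of coordinates, under which $\|z\|^2$ becomes a positive definite form $T(x)$. The gain is the minimum, over the vertices $p$ of $\mathcal C_r$, of

$$f_p(x)=\sum_ip_ix_i-\sum_cr_c\log\sum_{i\in\Omega_c}p_0(i\mid\Omega_c)e^{x_i}.$$

The differences $f_p-f_{p'}$ are linear. The Hessian $\nabla^2f_p(0)$ is negative definite because every $r_c$ is positive. The gradient is a rational function of $e^x=(e^{x_1},\dots,e^{x_n})$, with numerators and common denominator of degree at most $m$. The denominator is nonzero at $x=0$.

For a polynomial $P$, let $W\subset\mathbb C^{2n}$ be the Zariski closure of $\{(x,\kappa\nabla P(x)):x\in\mathbb C^n,\ \kappa\in\mathbb C\}$. Put

$$\Lambda=W\cap\{P(x)=0\}.$$

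### D.1 Excluding critical arcs

We use Ax's theorem (1971): if $l\ge1$ and $w_1,\dots,w_l\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w,e^w)\ge l+1.$$

**Lemma D.1.** *For $f=f_p$, no nonconstant holomorphic germ $\zeta:(\mathbb C,0)\to(\mathbb C^n,0)$ satisfies $(\zeta,\nabla f(\zeta))\in\Lambda$.*

*Proof.* Suppose that $\zeta$ exists, and put $\xi=\nabla f(\zeta)$. Regard $(\zeta,\xi)$ as a point of $\Lambda$ over the algebraic closure $\mathbb K$ of the field of meromorphic germs.

**An orthogonality relation.** We first show that

$$\xi\cdot\partial\zeta=0\quad\text{for every }\mathbb C\text{-derivation }\partial\text{ of }\mathbb K. \tag{5}$$

Over an algebraically closed field, every point in the closure of the image of a polynomial map is a limit along Laurent series (Bürgisser et al., 1997, Section 20.6). Hence there are $Z,\Xi\in\mathbb K[[t]]^n$ and $\kappa\in\mathbb K((t))$ with

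$$\Xi=\kappa\nabla P(Z),\qquad Z(0)=\zeta,\qquad \Xi(0)=\xi.$$

The series $\Pi=P(Z)$ has zero constant term. Since $\kappa\,d\Pi/dt=\Xi\cdot dZ/dt$ has nonnegative order in $t$, the series $\kappa\Pi$ has order at least one. Extend $\partial$ coefficientwise, which cannot lower orders. Then $\Xi\cdot\partial Z=\kappa\,\partial\Pi$ has order at least one. Setting $t=0$ proves (5).

**A transcendence count.** Let $w_1,\dots,w_l$ be a basis of the additive group generated by the coordinates of $\zeta$. Then $l\ge1$ and $\zeta=Mw$ for an integer matrix $M$ of rank $l$. Put $\eta=M^\top\xi$ and $d=\operatorname{trdeg}_{\mathbb C}\mathbb C(w)$.

As $\partial$ ranges over the $\mathbb C$-derivations of $\mathbb C(w)$, the vectors $\partial w$ form a subspace of $\mathbb C(w)^l$ of dimension $d$. These derivations extend to $\mathbb K$, so (5) puts $\eta$ in the annihilator of that subspace. The annihilator has dimension $l-d$ and is defined over $\mathbb C(w)$. Therefore

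$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w,\eta)\le d+(l-d)=l.$$

On the other hand, $\eta=R(e^w)$ for a rational map $R$. Its Jacobian at $(1,\dots,1)$ is $M^\top\nabla^2f(0)M$, which is invertible because $M$ is real and has full column rank. The Jacobian at $e^w$ is thus invertible over $\mathbb K$, so $e^w$ is algebraic over $\mathbb C(\eta)$. This gives $\operatorname{trdeg}_{\mathbb C}\mathbb C(w,e^w)\le l$, contradicting Ax's theorem. $\square$

### D.2 Proof of Proposition 4.2

If zero is isolated in $X$, alternative (−) holds. Otherwise

$$\mu(t)=\max\{\Gamma(x):x\in X,\ T(x)=t\}$$

is defined for all small $t>0$ and tends to zero. It suffices to prove

$$|\mu'(t)|\gtrsim t^{N_0/2},\qquad N_0\le(2\delta)^{O(m^2)}. \tag{6}$$

Indeed, $\mu'$ then has constant sign, and integration gives $|\mu(t)|\gtrsim t^{N_0/2+1}$. The sign of $\mu$ selects the alternative, with $N=N_0+3$.

**An arc of maximizers.** Definable choice and Puiseux expansion give an analytic arc $x(\tau)$ of maximizers, with $x(0)=0$ and $T(x(\tau))=\tau^q$ for some integer $q\ge1$. For small $\tau>0$, the polynomials describing $X$ and the linear forms $f_p-f_{p'}$ have constant signs on this arc. Let $P$ be the sum of squares of those that vanish. It has degree at most $2\delta$.

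Fix a small $\tau>0$ and put $\bar x=x(\tau)$. Points of $\{P=0\}$ near $\bar x$ have the same signs as $\bar x$. They therefore lie in $X$ and satisfy $\Gamma=f$, for one branch $f=f_p$ independent of $\tau$. Thus $\bar x$ locally maximizes $F=f-\mu\circ T$ on $\{P=0\}$.

Maximize $F(x)-|x-\bar x|^2-\kappa P(x)$ on a small closed ball about $\bar x$. As $\kappa\to\infty$, the maximizers $x_\kappa$ converge to $\bar x$. Their first order conditions give $\kappa\nabla P(x_\kappa)\to\nabla F(\bar x)$. With $\lambda(\tau)=\mu'(\tau^q)$, it follows that $(x(\tau),\lambda(\tau))$ lies in

$$\Sigma=\{(x,\lambda):(x,\nabla f(x)-\lambda\nabla T(x))\in\Lambda\}.$$

If $\lambda(\tau)$ does not tend to zero, (6) is immediate. Otherwise $(x(\tau),\lambda(\tau))$ extends to a holomorphic arc through the origin of the complex analytic set $\Sigma$.

By Lemma D.1, the origin is isolated in the fiber $\lambda=0$ of $\Sigma$. In particular, $\lambda(\tau)\not\equiv0$. Upper semicontinuity of fiber dimension shows that every nearby point of $\Sigma$ is isolated in its own fiber.

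**Counting points in a fiber.** By Bézout's inequality, $W$ has degree at most $(2\delta)^n$. It is cut out by polynomials of at most that degree (Heintz, 1983), and hence so is $\Lambda$. After clearing denominators, each fiber of $\Sigma$ is defined near zero by polynomials in $(x,e^x)$ of degree at most $(m+1)(2\delta)^n$.

Substitute $x_j=a_j+2\mathrm i\arctan t_j$, so that $e^{x_j}=e^{a_j}(1+\mathrm it_j)^2/(1+t_j^2)$. Sum the squared real and imaginary parts of the equations. The result is one equation on $\mathbb R^{2n}$, of degree $\Delta=O(m(2\delta)^n)$ in the variables and in

$$e^{a_j},\qquad(1+t_j^2)^{-1},\qquad\arctan t_j.$$

These functions form a Pfaffian chain of length $3n$ and degree three. Khovanskii's theorem bounds the number of connected components of such a zero set by $2^{O(n^2)}\Delta^{O(n)}$ (Khovanskii, 1991; Gabrielov & Vorobjov, 2004). Each fiber therefore has at most $N_0=(2\delta)^{O(m^2)}$ isolated points near zero.

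**From the count to the order.** Normalizing the image of our arc writes it as $\nu(u(\tau))$, where $\nu$ is an injective holomorphic germ and $u(0)=0$. If the last coordinate of $\nu$ has order $l$, it takes each small nonzero value at $l$ distinct points. Hence $l\le N_0$, and

$$|\lambda(\tau)|\gtrsim|u(\tau)|^{N_0}\gtrsim|x(\tau)|^{N_0}.$$

This is (6). $\square$

## E Proof of the classification

### E.1 Necessity

Theorem 3.1 gives every condition for admissibility except $u_0\ge1/2$. That follows from $\Gamma(h)=O(\|h\|)$ and $D(h)\asymp\|h\|^2$.

For an algebraic model, put $X_0=\{z\in X:z_\perp=0\}$. This is the zero audit set. Choose one $N$ for which Proposition 4.2 holds on both $X$ and $X_0$. Gain survives a zero audit exactly when $X_0$ satisfies (+).

**Lemma E.1** (The audit controls the whole update). *If $X_0$ satisfies (−), there is an integer $N_1\ge1$ such that, for $z\in X$ near zero,*

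$$\Gamma(z)\ge-\|z\|^{N+1}\quad\Longrightarrow\quad\|z_\perp\|\ge\|z\|^{N_1}.$$

*Proof.* Let $z_0\in X_0$ be nearest to $z$, and put $d=\|z-z_0\|$. If $d<\|z\|/2$, then $\|z_0\|\ge\|z\|/2$, and Lipschitz continuity gives

$$-\|z\|^{N+1}\le\Gamma(z)\le-(\|z\|/2)^N+O(d).$$

Thus $d\gtrsim\|z\|^N$. This also holds when $d\ge\|z\|/2$.

Consider the semialgebraic function

$$t\longmapsto\min\{\|z_\perp\|:z\in X,\ \operatorname{dist}(z,X_0)\ge t\}, \tag{7}$$

with value one when the set is empty. By compactness it is positive for $t>0$. It is therefore at least $t^{N'}$ for small $t$ and some integer $N'\ge1$. Take $N_1=NN'+1$. $\square$

If $X_0$ satisfies (+), then $G(b,\beta)\ge G(b,0)\gtrsim b^{N/2}$. Hence $\gamma$ is bounded and $v_*=0$.

If $X_0$ satisfies (−), Lemmas C.1 and E.1 give $b_1>0$ such that $B\ge D^{N_1+1}$ whenever $D\le b_1$ and $\Gamma\ge0$. For these updates, $B\le b^{N_1+1}$ already implies $D\le b$. This proves the last assertion of Theorem 4.1, with $\alpha_*=N_1+1$. Comparing $(b,b^\alpha)$ with $(2b,b^\alpha)$ for large $\alpha$ then gives $u_*=0$.

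### E.2 Realization on four states

Take a uniform reference on four states and one context. Let the channel merge the last two states, and let $r=(3/8,1/8,1/2)$. Write

$$z=x(1,-1,0,0)+y(1,1,-1,-1)+w(0,0,1,-1).$$

Near zero,

$$\Gamma=x/4-|w|/2-\Psi(z),\qquad D\asymp x^2+y^2+w^2,\qquad B\asymp w^2. \tag{8}$$

Given an admissible $\gamma$, put $H(b,\beta)=b^{\gamma(\log\beta/\log b)}$ on $(0,1)^2$. This function is continuous and piecewise monomial with nonnegative rational exponents. It is therefore semialgebraic and nondecreasing in each variable. Scaling its arguments by a fixed constant changes it by a bounded factor, and $H\le\sqrt b$.

The implicit function theorem solves $x/4-w/2-\Psi=g$ near zero as $x=\chi(g,y,w)$, with $\chi$ analytic and $\chi(0)=0$. For small $y_0$, let $\mathcal M$ be the closure of

$$\{(\chi(H(y^2,w^2),y,w),\,y,\,w):0<w\le y\le y_0\}. \tag{9}$$

On (9) we have $x=O(y)$, so $D\asymp y^2$, $B\asymp w^2$ and $\Gamma=H(y^2,w^2)$. Monotonicity gives $G=O(H)$. For $\beta\le b$, the choice $y^2=\kappa b$, $w^2=\kappa\beta$ is feasible for a fixed small $\kappa$ and gives $G\gtrsim H$. This proves (i).

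Now suppose that $u_*v_*=0$. Choose a rational $\alpha_*\ge1$ beyond the last breakpoint. In the equation for $\chi$, replace $\Psi$ by its Taylor polynomial of degree $J\ge2\gamma(\alpha_*)$. The set (9) becomes semialgebraic, and its gain is $H(y^2,w^2)+O(y^{J+1})$.

If $v_*=0$, then $H(y^2,w^2)\ge y^{2\gamma(\alpha_*)}$ throughout. The error is negligible, and again $G\asymp H$.

If $u_*=0$, retain only the part with $w\ge y^{\alpha_*}$, where the same inequality holds. The preceding witnesses remain available for $b^{\alpha_*}\le\beta\le b$. For $\beta<b^{\alpha_*}$, use the witness for the smaller trust budget $\beta^{1/\alpha_*}$. This loses nothing, because $H(b,\beta)=H(\beta^{1/\alpha_*},\beta)$ in the last phase. $\square$

## F A polynomial problem with the same frontier

### F.1 Effective elimination

Let $E$ denote a bound of the form $2^{s^{O(1)}}$. Its absolute exponent may increase a bounded number of times below. Call a set or function *controlled* if it is defined by a formula with a bounded number of quantifier blocks, $s^{O(1)}$ variables, and length, degrees and integer coefficient lengths at most $E$.

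Quantifier elimination gives an equivalent quantifier free formula with such bounds in time $E$. It also gives an algebraic point of the set when the set is nonempty. The running time is polynomial in the coefficient length (Basu et al., 2006, Chapters 13 and 14). We use two consequences.

- **(E1)** A controlled subset of $\mathbb R$ containing some interval $(0,t)$ contains $(0,2^{-E})$. This follows from Cauchy's lower bound on nonzero roots.
- **(E2)** A controlled germ at $0^+$ is zero or is asymptotic to $At^a$, where $A\ne0$ and $a$ has height at most $E$. Indeed, the germ satisfies a nonzero polynomial equation of degree at most $E$, two of whose terms must have equal order.

The sets $X$ and $X_0$ are controlled, so Proposition 4.2 holds with $N\le E$. Applying (E2) to (7) gives $N_1\le E$. Both conclusions persist when the exponents increase, so we fix $N$ and $N_1$ in terms of $s$ alone.

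### F.2 One truncation for every audit budget

Let $\Psi_J$ be the Taylor polynomial of $\Psi$ of degree $J=NN_1+2$. Its rational coefficients are computable in time $E$. For complex $z$ with $\|z\|_\infty\le1/4$, each $\psi_c$ is holomorphic and has modulus at most $1/2$. Cauchy's estimate on the line through $z$ gives, for $\|z\|_\infty\le1/8$,

$$\Gamma^-\le\Gamma\le\Gamma^+,\qquad \Gamma^\pm(z)=\ell(z)-\Psi_J(z)\pm(4\|z\|_\infty)^{J+1}.$$

Let $Q^\pm(b,\beta)$ be the maximum of $\Gamma^\pm$ subject to

$$z\in X,\qquad\|z\|_\infty\le\tfrac18,\qquad\tfrac12\|z\|^2\le b,\qquad\tfrac12\|z_\perp\|^2\le\beta. \tag{10}$$

These functions are controlled, because linear programming duality gives

$$\ell(z)=\max\{r\cdot\nu:K^\top\nu\le z\}. \tag{11}$$

**Lemma F.1** (Uniform truncation). *Outside the positive case, $Q^\pm=0$ for small $b$. In the positive case, $Q^->0$ at positive budgets, and*

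$$(1-b)Q^+\le Q^-\le Q^+$$

*for all sufficiently small $b$, uniformly in $\beta\ge0$.*

*Proof.* The statements about signs follow from Proposition 4.2, since $J>N$. In the positive case, $X$ satisfies (+). Let $z$ attain $Q^+(b,\beta)$. We claim that

$$Q^+(b,\beta)\ge\|z\|^{NN_1}.$$

If $X_0$ satisfies (+), it contains a point of norm $\|z\|$ with gain at least $\|z\|^N$. That point satisfies (10), which proves the claim.

Suppose that $X_0$ satisfies (−). Since $\Gamma^+(z)\ge0$, we have $\Gamma(z)\ge-\|z\|^{N+1}$ for small $b$. Lemma E.1 gives $\|z_\perp\|\ge\|z\|^{N_1}$. Every point of $X$ with norm $\|z_\perp\|$ satisfies (10), and one of them has gain at least $\|z_\perp\|^N$. The claim follows again.

Finally,

$$Q^+-Q^-\le\Gamma^+(z)-\Gamma^-(z)=O(\|z\|^{NN_1+3})=O(b^{3/2})\,Q^+.\qquad\square$$

With $\theta$ from Lemma C.1, define the controlled functions

$$G^-(b,\beta)=Q^-(b/\theta,\beta/\theta),\qquad G^+(b,\beta)=Q^+(\theta b,\theta\beta).$$

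That lemma gives

$$G^-\le G\le G^+\qquad\text{for }b\le(p_{\min}/C)^2\text{ and }\beta\ge0. \tag{12}$$

In the positive case, $Q^-$ satisfies the hypotheses of Lemma B.1. Its leading term along a schedule therefore depends only on the leading term of the schedule. Since $\theta\to1$, Lemma F.1 and (12) imply

$$G^-\sim G\sim G^+\sim Q^-\quad\text{along every schedule}. \tag{13}$$

Thus $G$ and $Q^-$ have the same adapted lists, monomials and profiles.

### F.3 Proof of Theorem 5.1

By Lemma F.1, quantifier elimination applied to $Q^-$ decides the positive case. Assume that it holds.

**Bounding the exponents.** The graph of $Q^-$ lies in the zero set of a nonzero polynomial $R(b,\beta,y)$ of degree at most $E$. One may take the product of the nonzero polynomials in a quantifier free description of the graph.

For a phase with exponents $(u,v)$, give the monomial $b^{i_1}\beta^{i_2}y^l$ the weight $(w_1,w_2)=(i_1+lu,\ i_2+lv)$. Along a schedule of order $\alpha$ in that phase, with $y=Q^-$, it has order $w_1+\alpha w_2$. The least order among the monomials of $R$ must occur twice.

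For all but finitely many $\alpha$, equal orders force equal weights. Distinct monomials of equal weight have different $l$, so $u$ and $v$ have height at most $\deg R$. Consequently there is a computable $E_1\le2^{s^{O(1)}}$ bounding the height of every breakpoint of $\gamma$, and of every $\alpha$ at which two different weights of one phase have equal order.

**An explicit adapted list.** Let $S$ consist of all rationals at least one with height at most $E_1$. Suppose that an adapted list contains some $\alpha_j\notin S$. Its neighboring phases then share their exponents $(u,v)$. The terms of least order in $R(b,\lambda b^{\alpha_j},Q^-)$ all have the same weight, and hence have distinct $l$.

Dividing by their common power of $b$ and taking the limit shows that $\Phi_j(\lambda)/\lambda^v$ is a root of a fixed nonzero polynomial. By continuity it is constant. Lemma B.1(b) then gives $M_{j-1}=M_j$ and allows us to delete $\alpha_j$. Adding rational points above one also preserves adaptedness. Therefore $S$ is adapted, and we use it as our list.

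**Computing the data.** For a rational $\alpha$ of height at most $E$, try each rational $a$ within the resulting height bound for $\gamma(\alpha)$. Test whether $b^{-a}Q^-(b,b^\alpha)$ has a finite positive limit. Doing this at two orders in each interval determines $u_j,v_j$ and $A_j$. The limit defining $\Phi_j$ is controlled, so its graph is computable too. The total time is at most $E$.

**The radius.** Apply Lemma B.1(c) with $g=Q^-$ and $\tilde g=G^\pm$, using (13). The errors $e_j^\pm$ are controlled and tend to zero. By (E2), they are at most $b^\epsilon$ for small $b$, with $\epsilon=2^{-s^{O(1)}}$. By (E1), these inequalities hold for every $b<2^{-E}$. Together with (12), this proves (2) with the stated constants.

**A feasible update.** At rational budgets, quantifier elimination finds algebraic parameters attaining $G^-$. Lemma C.1 makes this update feasible. Its gain is at least

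$$G^-\ge\frac{1-b^\epsilon}{1+b^\epsilon}\,G\ge(1-2b^\epsilon)G.\qquad\square$$

## G Lower bounds and completeness

All constructed models use the four states and the coordinates $(x,y,w)$ of (8).

### G.1 Proof of Proposition 5.2

Let $T(a)=\min\{2a,2-2a\}$, and let $T^j$ be its $j$th iterate. The function

$$f(a)=a-\sum_{j=1}^l4^{-j}T^j(a)$$

is the piecewise linear interpolant of $a^2$ on $[0,1]$ at the multiples of $2^{-l}$ (Yarotsky, 2017). It has $2^l$ distinct slopes, all in $(0,2)$.

Take parameters $x,y,w,\omega_0,\dots,\omega_l,\sigma_1,\dots,\sigma_l$ in $[0,1]$, and let $\sigma_{l+1}$ be the constant one. Impose

$$y\le\tfrac12,\qquad x\le y\le\omega_0,\qquad w=y^2\omega_0,\qquad x^8\sigma_1=y^8\omega_0.$$

For $1\le j\le l$, also impose $\sigma_j^4=\omega_j\sigma_{j+1}$ and

$$\big(\omega_{j-1}^2\ge y,\ \omega_j=\omega_{j-1}^2\big)\quad\text{or}\quad\big(\omega_{j-1}^2\le y,\ \omega_j\omega_{j-1}^2=y^2\big).$$

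If $y=0$, the logit is zero. Otherwise write $\omega_0=y^a$ with $a\in[0,1]$. The constraints give $\omega_j=y^{T^j(a)}$, $x=y^{1+f(a)/8}$ and $w=y^{2+a}$. Near zero, (8) yields $\Gamma\asymp x$ and $D\asymp y^2$.

Put $\gamma(\alpha)=\frac12+\frac1{16}f(\alpha-2)$ on $[2,3]$, and extend it by constants. Its slopes are at most $1/8$, so its intercepts are at least $1/2-3/8>0$. It is therefore admissible, and $x=H(y^2,w^2)$ for the corresponding $H$.

As in Appendix E.2, $G=O(H)$. For $\alpha\in[2,3]$, the points with $y^2=\kappa b$ and $w=y^\alpha$ attain this order at $\beta=b^\alpha$. The gain exponent thus has $2^l$ pieces on $[2,3]$.

For the second model, impose $0\le\vartheta_0\le1/2$ and $0\le\vartheta_j\le\vartheta_{j-1}^2$, and take $(x,y,w)=(\vartheta_l,0,0)$. Here $B=0$, $D\sim x^2/4$ and $\Gamma\sim x/4$, so $G\sim\sqrt b/2$. But $x\le2^{-2^l}$, so $G\le2^{-2^l}/4$ at every budget. $\square$

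### G.2 A short formula for the logarithm

**Lemma G.1.** *Let $\eta=2^{-2^n}$, with $n$ large. There is a function $\operatorname{Log}_n$ on $[1/2,2]$ such that*

$$\operatorname{Log}_nx=\log x+O(\eta),$$

*with an absolute implied constant. Its graph has an existential definition by $O(n)$ polynomial conditions of bounded size.*

*Proof.* Let $M$ denote the arithmetic–geometric mean. As $\kappa\downarrow0$,

$$\frac{\pi}{2M(1,\kappa)}=\log\frac4\kappa+O(\kappa)$$

(Borwein & Borwein, 1987). Start the iteration at $(1,\eta^2/x)$, and let $a(x)$ be its arithmetic term after $2n+4$ steps.

The ratio $\rho$ of the smaller term to the larger changes to $\rho'=2\sqrt\rho/(1+\rho)$. Thus $\rho'\ge\sqrt\rho$ and $1-\rho'\le(1-\rho)^2$. Initially $\rho\ge\eta^4$. After $n+2$ steps $\rho\ge1/2$, and after $n+2$ more, $1-\rho\le\eta^4$. Hence

$$1/a(x)=\tfrac2\pi\log(4x/\eta^2)+O(\eta^2).$$

We may therefore take

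$$\operatorname{Log}_nx=\eta\,\frac{1/a(x)-1/a(1)}{1/a(1+\eta)-1/a(1)}.$$

Repeated squaring defines $\eta$. Each arithmetic operation or positive square root needs one auxiliary variable. $\square$

### G.3 Proof of Theorem 5.3

**Membership.** Consider (c), and count $\alpha$ and $a$ in the size $s$. By Theorem 5.1, a finite $\gamma(\alpha)$ has height at most $E$. We can therefore fix $\sigma=2^{-s^{O(1)}}$ such that $\gamma(\alpha)>a$ implies $\gamma(\alpha)>a+\sigma$. Lemma F.1 and (13) give, for small $b$,

$$\begin{aligned}\gamma(\alpha)\le a&\ \Longrightarrow\ Q^-(b,b^\alpha)\ge3b^{a+\sigma},\\ \gamma(\alpha)>a&\ \Longrightarrow\ Q^+(b,b^\alpha)\le b^{a+\sigma}.\end{aligned} \tag{14}$$

The inequalities on the right are controlled. By (E1), the applicable one holds at $b=2^{-2^l}$, for some $l=s^{O(1)}$ fixed in advance. Repeated squaring and multiplication define $b$, $\beta=b^\alpha$ and $b^{a+\sigma}$ by existential formulas of polynomial size.

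Form the sentence asserting the existence of a logit $z$ satisfying (10), a vector $\nu$ with $K^\top\nu\le z$, and numbers $y_i\in[1/2,2]$ such that

$$|\operatorname{Log}_ny_i-z_i|\le2^{-2^{n-1}}\quad\text{for all }i,$$

$$r\cdot\nu-\sum_cr_c\operatorname{Log}_n\Big(\sum_{i\in\Omega_c}p_0(i\mid\Omega_c)\,y_i\Big)\ge2b^{a+\sigma}.$$

The choice $y_i=e^{z_i}$ satisfies the first line. For any choice satisfying it, the sum over $c$ differs from $\Psi(z)$ by $O(2^{-2^{n-1}})$. With $n=l+s+O(1)$, this error is less than $b^{a+\sigma}$. By (11), (14) and $\Gamma^-\le\Gamma\le\Gamma^+$, the sentence is true exactly when $\gamma(\alpha)\le a$. It has polynomial size, so (c) lies in $\exists\mathbb R$.

By Theorem 5.1, question (a) is equivalent to $\gamma(1)\le2^{s^{c_0}}$. This is an instance of (c) of polynomial length. Question (b) is question (a) for $X_0$, which is a polynomial model of polynomial size.

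**Hardness.** Deciding whether integer quadratic polynomials $P_1,\dots,P_l$ have a common real zero is $\exists\mathbb R$ complete (see Schaefer, 2013). Take parameters $(t,\vartheta)$ in the cube, impose $t\ge0$ and the homogenized equations $t^2P_j(\vartheta/t)=0$, and put $(x,y,w)=(t,0,0)$.

If the system has a zero $\vartheta^*$, then $(t,t\vartheta^*)$ is available for all small $t\ge0$. By (8), gain survives a zero audit and $\gamma\equiv1/2$. If the system has no zero, then $X=\{0\}$ and $\gamma\equiv\infty$. This reduces solvability to (a), to (b), and to (c) with $\alpha=1$ and $a=1/2$. $\square$
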